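# The Memory Cost of Differentiating a Tensor Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much memory does a cheap gradient need when it is written without `+=`? Bernstein et al. differentiate ATL, a pure tensor language with scalar sums and write-once arrays, at constant overhead in arithmetic. They first lift every `let` to the top level, and they do not count the storage this creates. We show that the necessary storage is governed by the depth $d$ to which lets are nested inside definitions.

For least squares with $n$ weights and $N\ge n$ samples, the largest intermediate of a cheap ATL gradient with boundedly many lets has optimal size $\Theta(N^{1/d}n^{1-1/d})$ as $n\to\infty$. With `+=`, a constant number of temporary scalars suffices. The lower bound is for exact real arithmetic and allows arbitrary differentiable primitives of bounded arity. For programs built from exp, log and algebraic functions, the same bound holds for a log-sum-exp loss with only $O(n)$ inputs and $N=n^c$. Conversely, every ATL program has a cheap adjoint in ATL whose memory overhead is an arbitrarily small power of its iteration space.

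## 1 Introduction

We give matching upper and lower bounds on the memory needed for cheap gradients in the tensor language ATL of Bernstein, Mara, Li, Maclaurin and Ragan-Kelley [3]. A gradient is *cheap* if it uses at most a constant times the arithmetic of the function. Most reverse-mode systems achieve this by accumulating into arrays with `+=`. Bernstein et al. achieve it using only array generation $\boxplus$, scalar sums, Iverson brackets and let-bindings.

Their cost model deliberately ignores memory. To see what this leaves out, consider the loss

$$\ell_\varphi=\sum_{i<N}\varphi\Big(\sum_{j<n}K[i][j]\cdot x[j]\Big),$$

which covers least squares and logistic regression. It takes $\Theta(Nn)$ operations and no temporary arrays. The same is true of its gradient in $x$ if we have `+=`. After the normalization of [3], however, the gradient stores a value for each of the $N$ rows.

The step responsible is *let-lifting*, which moves all bindings out of loops. It is motivated in [3, §2.3] by the unproved remark that nested bindings cannot in general survive differentiation without `+=`. This suggests a question: **is the extra memory an artifact of let-lifting, or does every cheap gradient in the language pay for it?**

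The answer is that all but an arbitrarily small power of it can be avoided, and that some power always remains. Call the size of a program's largest let-bound value its *width*. Its *depth* measures how deeply lets are nested inside the definitions of other lets. Let-lifted programs have depth at most one.

Our contributions are as follows.

- **An adjoint without let-lifting** (Theorem 6.1). Suppose a program's loop nests have at most $V$ iterations. It has a cheap adjoint of depth $d+O(1)$ whose width is $O(V^{1/d})$ times the original width plus input size. The constants depend on the program text, and arithmetic is counted as in [3].
- **A tight trade-off between work, width and depth** (Theorem 6.2). Let $\varphi$ be analytic and not affine, and let $N\ge n$. With work $O(\rho Nn)$, depth $d$ and boundedly many lets, the optimal width for the gradient of $\ell_\varphi$ is
$$\Theta\big(N^{1/d}(n/\rho)^{1-1/d}\big)\qquad\text{for }1\le\rho=o(n).$$
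The lower bound covers every exact ATL program with differentiable primitives of bounded arity, however it was derived.
- **Lower bounds that exceed the input size** (Corollary 6.3). For programs using exp, log and algebraic primitives, the same trade-off holds for a loss with $O(n)$ inputs and $N=n^c$. At depth one, its gradient needs width $\Omega(n^c)$ unless it is as slow as forward mode. No fixed depth gives a cheap gradient of near-linear width.

These lower bounds concern ATL and not every pure language. A vector-valued sum implemented by in-place accumulation escapes them. Corollary 6.4 determines, up to a constant factor, how wide such an accumulator has to be.

## 2 Examples and Overview

### 2.1 Store or Recompute

Write $r(i)$ for the expression $\varphi'(\sum_l K[i][l]\cdot x[l])$, which costs $\Theta(n)$. The gradient of $\ell_\varphi$ is $y_j=\sum_i K[i][j]\cdot r(i)$. An imperative program computes $r(i)$, adds its contribution to every $y_j$, and discards it.

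ATL offers two obvious programs:

$$\boxplus_{j<n}\sum_{i<N}K[i][j]\cdot r(i)
\qquad\text{and}\qquad
\mathbf{let}\ t=\boxplus_{i<N}\,r(i)\ \mathbf{in}\ \boxplus_{j<n}\sum_{i<N}K[i][j]\cdot t[i].$$

The first stores nothing and costs $\Theta(Nn^2)$, as forward mode does. The second is cheap and has width $N$. We will see that at depth one there is no asymptotic compromise between them.

### 2.2 Nesting

Split the rows into $b$ groups. Let $Y(g)$ be the second program above, restricted to group $g$. Then

$$\mathbf{let}\ P=\boxplus_{g<b}\,Y(g)\ \mathbf{in}\ \boxplus_{j<n}\sum_{g<b}P[g][j]$$

is still cheap. It has depth two, because the binding of $t$ sits inside the definition of $P$. Its arrays have sizes $N/b$ and $bn$, which balance at $\sqrt{Nn}$. Repeating this familiar tree reduction gives the last row of the following table.

| Gradient program | Work | Temporary storage |
|---|---|---|
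| with `+=` | $Nn$ | $1$ |
| ATL, no lets | $Nn^2$ | $1$ |
| ATL, depth one | $Nn$ | $N$ |
| ATL, depth $d$ | $Nn$ | $N^{1/d}n^{1-1/d}$ |

The difficulty is to exclude every other program, including those that never compute $r(i)$. We cut an arbitrary execution into *tasks*, each returning at most $B$ scalars. The scoping rules imply that each output hears from only about $S^d/B^{d-1}$ of these scalars, where $S$ is the width. We then differentiate the gradient program once more. If that number is well below $N$, a dimension count shows that the average entry of $K$ must be read $\Omega(n/B)$ times.

**Overview.** After reviewing prior work, we define the language and its cost measures (§4). We then decompose executions into tasks (§5) and prove the upper and lower bounds (§6).

## 3 Relation to Prior Work

### 3.1 Automatic differentiation

**Flattening and accumulation.** The closest work is [3], which bounds arithmetic only. Huot and Shaikhha [7] also give a purely functional reverse mode. The bulk-operation transform of Smeding et al. [13] plays a role similar to let-lifting. Dex [8] and Futhark [11] keep nested structure and add accumulators, and Efficient CHAD [14] uses sparse cotangents and mutable accumulation. We know of no earlier proof that omitting accumulators from an array language forces a loss in either work or memory.

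Our adjoint transformation combines tree reduction with three existing ideas. Returning a cotangent for the whole environment comes from CHAD [14]. Re-executing each scope comes from Schenck et al. [11]. Paying for additions with the sizes of sparsity masks comes from [3].

**Checkpointing.** Multilevel checkpointing [6] also produces $d$-th roots. There the obstacle is reversing a long chain of dependent steps, and it arises even with `+=`. Our losses have no such chain, and their imperative gradients need no checkpoints.

### 3.2 Tensor languages and lower bounds

**Memory and purity.** Deeds et al. [5] compare the space and time exponents of several classes of plans for sum-product queries. Their plans use mutable accumulation, and they leave lower bounds for general algorithms open. Pippenger [9] separates pure from impure Lisp by a logarithmic factor in time, for on-line symbolic computation.

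**Techniques.** Bounding the flow of real-valued information through derivatives goes back at least to Abelson [1], and parameter counting is classical [4]. For the log-sum-exp loss we use Ax's theorem and the differential forms from its proof [2]. We also use the idea of Shoup and Smolensky [12] of measuring the linear span of products of coefficients. Saha et al. [10] study circuits with exp and log gates, and bound the size needed to evaluate transformers. They do not address the storage trade-off studied here.

## 4 Language Definition

### 4.1 Definition and Evaluation

We use the language of [3]:

$$\begin{aligned}e::={}&x\mid \mathit{const}\mid e+e\mid e\cdot e\mid f(e,\dots,e)\mid (e,e)\mid\pi_0e\mid\pi_1e\\
&\mid\boxplus_{i<m}e\mid \textstyle\sum_{i<m}e\mid e[a]\mid[p]\cdot e\mid\mathbf{let}\ x=e_0\ \mathbf{in}\ e_1 .\end{aligned}$$

Types are $\mathbb R$, pairs and arrays. The *size* of a type is the number of scalars it contains. Addition, multiplication, summation and the primitives $f$ act only on scalars. Throughout, $\alpha\ge2$ bounds the arity of the primitives. We call $e_0$ the *definition* of the let and $e_1$ its *body*.

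Indices $a$ are affine. Predicates $p$ are built from affine comparisons and given relations using $\wedge$, $\vee$ and bounded $\exists$. The expression $[p]\cdot e$ evaluates $e$ if $p$ holds and otherwise returns a zero of the same type.

Sizes and relations are fixed before the real inputs are supplied. Loop extents are positive, and executed accesses are in range. We allow extents and index coefficients to be literals chosen from the sizes, as tile sizes usually are. The free variables of a program are its inputs. We write $n_I$ and $n_O$ for the input and output sizes.

### 4.2 Cost Model

The **work** $W(e)$ is the cost of [3]. Each executed multiplication or primitive call costs one. A *guarded sum* is an expression $[p_0]\cdot e_0+[p_1]\cdot e_1$ or a maximal run $\sum\cdots\sum[p]\cdot e$, where a missing guard means true. If $t$ of its terms have true guards, it costs $\max(t-1,0)$ plus the work of those terms. Nothing else is charged.

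We add three measures.

- The **width** $S(e)$ is the largest size of a let-bound type, or $1$ if there are no lets.
- $L(e)$ is the number of lets in the program text.
- The **depth** of $\mathbf{let}\ x=e_0\ \mathbf{in}\ e_1$ is $\max(1+\operatorname{depth}e_0,\operatorname{depth}e_1)$. Any other expression has the maximum depth of its immediate subexpressions, or $0$ if it has none.

Thus a let is an instruction to store a value, and recomputation is expressed by inlining. Giving each let one reusable buffer takes at most $L\cdot S$ scalars.

## 5 A Normal Form for Executions

A lower bound cannot begin by normalizing the program, since normalization changes the width. We normalize its execution instead. Fix a program with work $W$, width $S$, $L$ lets and depth at most $d$, where $d\ge1$.

### 5.1 Traces

Evaluate the program symbolically, so that every scalar is an input coordinate, a constant or a *gate*. Each charged operation creates one gate, with a *wire* from each operand. A guarded sum with one active term passes that term along, and one with no active terms returns $0$. The result is a circuit with $W$ gates, each of fan-in at most $\alpha$.

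Choose some gates that occur in the output and call them *targets*. Delete every gate that has no path to a target. Paths may have length zero.

An *activation* is one evaluation of an occurrence of a subexpression. The activations form a tree. For an activation $v$, let $G(v)$ be the set of remaining gates created during $v$. The *exports* $X(v)$ are those members of $G(v)$ that are targets or have a wire to a gate outside $G(v)$.

Evaluation has no side effects, so **every export of $v$ occurs in the value returned by $v$**. In particular, a scalar activation has at most one export, and the definition of a let has at most $S$.

### 5.2 Tasks

Fix a real number $B\ge1$. An activation is *narrow* if it has at most $B$ exports. It is *wide* if neither it nor any ancestor is narrow. A *task* is a narrow activation with no narrow proper ancestor.

Every gate is created by a scalar activation, and scalar activations are narrow. Hence the tasks partition the gates.

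A wide activation is not scalar, so it creates gates only through its children. Iterations of a $\boxplus$ cannot see each other's results, and neither can the components of a pair. This gives the following rule.

> **(Scope)** If a wire joins two different children of a wide activation, then that activation is a let, and the wire runs from its definition to its body.

An export $g$ of a task $\tau$ *feeds* a target $y$ if $g=y$, or if some path from $g$ to $y$ begins with a wire leaving $G(\tau)$.

**Lemma 5.1 (few feeders).** *Each target is fed by at most*
$$F=(L+1)\,S\,\max(1,S/B)^{d-1}$$
*exports of tasks.*

*Proof.* Fix a target $y$. Call an activation *relevant* if it is wide and contains a gate with a path to $y$.

Suppose $g\ne y$ feeds $y$ through a first wire $g\to h$. The lowest activation containing both $g$ and $h$ is a proper ancestor of the task of $g$, so it is wide. By (Scope), it is a relevant let activation and $g$ is an export of its definition. Each relevant let activation therefore accounts for at most $S$ feeders.

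It remains to count these activations. Consider a let $\lambda$ in the program text that lies inside the definitions of exactly $k$ other lets. Then $k\le d-1$. We show by induction on $k$ that $\lambda$ has at most $(S/B)^k$ relevant activations. Note that distinct activations of $\lambda$ have disjoint sets of gates.

Let $v$ be a relevant activation of $\lambda$. Let $\hat v$ be the nearest activation at or above $v$ that is the definition of a let, or the root if there is none. No wire runs from $G(v)$ to $G(\hat v)\setminus G(v)$. Indeed, by (Scope), such a wire would place $v$ within a definition strictly below $\hat v$. Consequently $X(v)\subseteq X(\hat v)$.

If $k=0$, then $\hat v$ is the root and no wire leaves $G(v)$. Relevance then forces $y\in G(v)$, which holds for at most one $v$.

If $k>0$, then $\hat v$ is the definition in a relevant activation of the innermost let whose definition contains $\lambda$. By induction there are at most $(S/B)^{k-1}$ choices for $\hat v$. For each choice, the sets $X(v)$ are disjoint subsets of $X(\hat v)$, each of size greater than $B$. Since $|X(\hat v)|\le S$, there are at most $S/B$ of them.

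Summing over $\lambda$ and including $y$ itself gives at most $1+LS\max(1,S/B)^{d-1}\le F$ feeders. ∎

### 5.3 The Chain Rule by Tasks

We will use two kinds of derivative, so we state the chain rule abstractly.

**Lemma 5.2 (factorization).** *Suppose each gate $h$ is assigned vectors $\delta h$ and $\omega_h$ in a vector space over a field $E$, with*
$$\delta h=\omega_h+\sum_{g}c_{hg}\,\delta g,\qquad c_{hg}\in E,\tag{1}$$
*where $g$ ranges over the gates that are operands of $h$. Then there are $\Lambda_{yg},\beta_{gh}\in E$ such that every target $y$ satisfies*
$$\delta y=\sum_{\text{tasks }\tau}\ \sum_{g\in X(\tau)}\Lambda_{yg}\sum_{h\in G(\tau)}\beta_{gh}\,\omega_h,\tag{2}$$
*and $\Lambda_{yg}=0$ unless $g$ feeds $y$.*

*Proof.* Give each path the product of its coefficients $c$ as its weight. Expanding (1) writes $\delta y$ as the sum, over all gates $h$ and all paths from $h$ to $y$, of the weight times $\omega_h$.

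Cut each path at the last gate $g$ before it first leaves the task of $h$. If it never leaves, take $g=y$. In either case $g$ is an export of that task. Let $\beta_{gh}$ be the total weight of the paths from $h$ to $g$ inside the task. Let $\Lambda_{yg}$ be the total weight of the paths from $g$ to $y$ that have length zero or begin by leaving the task. ∎

Two counts matter in (2). Each row of $\Lambda$ has at most $F$ positions that can be nonzero, and each gate $h$ occurs in at most $B$ pairs $(g,h)$.

## 6 Derivatives

### 6.1 The Adjoint Without Let-Lifting

A *masked expression* is an expression $w$ together with a predicate $q$ for each scalar leaf of its type, such that $w$ is zero wherever $q$ is false. The predicates may mention the position in the array and the enclosing loop indices. Write $\#w$ for the number of positions at which the mask is true, and put

$$\Phi(w)=W(w)+\#w.$$

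Zeros carry the false mask, and $[p]\cdot w$ carries $p\wedge q$. Pairing, projection, generation and access act on masks in the same way as on values.

We add masked expressions of any type using two macros. Their bodies are expanded entrywise with $\boxplus$ and pairs.

$$\begin{aligned}
w_0\oplus w_1&:=\mathbf{let}\ t_0=w_0\ \mathbf{in}\ \mathbf{let}\ t_1=w_1\ \mathbf{in}\ \big([q_0]\cdot t_0+[q_1]\cdot t_1\big)&&\text{with mask }q_0\vee q_1,\\
\bigoplus_{i<m}w&:=\mathbf{let}\ P=\boxplus_{i<m}w\ \mathbf{in}\ \sum_{i<m}[q]\cdot P[i]&&\text{with mask }\exists_{i<m}\,q .
\end{aligned}$$

At a position with $t\ge1$ active terms, a macro performs $t-1$ additions and contributes one true mask position. With no active terms it contributes nothing. Hence **$\Phi$ is additive under both macros**.

Fix an integer $b\ge2$. When $m>b$, we implement $\bigoplus_{i<m}w$ as $\lceil\log_bm\rceil$ nested copies of $\bigoplus$, each of extent $b$. Their common body is $[i<m]\cdot w$, with $i$ replaced by the affine expression $\sum_kb^ki_k$. Additivity is unaffected.

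Now let $z$ be a masked expression with the type of $e$, with no lets and zero work. We define a masked expression $\mathcal A(e;z)$ whose value is a tuple of cotangents, one for each variable in scope. All new names are fresh.

$$\begin{aligned}
\mathcal A(x;z)&=(0,\dots,z,\dots,0)\quad\text{with }z\text{ in the slot of }x\\
\mathcal A(\mathit{const};z)&=0\\
\mathcal A((e_0,e_1);z)&=\mathcal A(e_0;\pi_0z)\oplus\mathcal A(e_1;\pi_1z)\\
\mathcal A(\pi_0e;z)&=\mathcal A(e;(z,0))\quad\text{and symmetrically for }\pi_1\\
\mathcal A(e[a];z)&=\mathcal A(e;\boxplus_k[k=a]\cdot z)\\
\mathcal A([p]\cdot e;z)&=[p]\cdot\mathcal A(e;z)\\
\mathcal A(\boxplus_{i<m}e;z)&=\textstyle\bigoplus_{i<m}\mathcal A(e;z[i])\\
\mathcal A(\textstyle\sum_{i<m}e;z)&=\textstyle\bigoplus_{i<m}\mathcal A(e;z)\\
\mathcal A(e_0+e_1;z)&=\mathcal A(e_0;z)\oplus\mathcal A(e_1;z)\\
\mathcal A(f(e_1,\dots,e_r);z)&=\mathbf{let}\ (t_k=e_k)_{k\le r}\ \mathbf{in}\ \mathbf{let}\ (z_k=\partial_kf(t_1,\dots,t_r)\cdot z)_{k\le r}\\
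&\qquad\mathbf{in}\ \mathcal A(e_1;z_1)\oplus\dots\oplus\mathcal A(e_r;z_r)\\
\mathcal A(\mathbf{let}\ x=e_0\ \mathbf{in}\ e_1;z)&=\mathbf{let}\ x=e_0\ \mathbf{in}\ \mathbf{let}\ w=\mathcal A(e_1;z)\ \mathbf{in}\ \pi_0w\oplus\mathcal A(e_0;\pi_1w).
\end{aligned}$$

Multiplication is treated as a primitive, and each $z_k$ has the true mask. In the last rule, $w$ inherits the mask of its definition. Its component $\pi_1w$ is the cotangent of $x$, and $\pi_0w$ holds the other cotangents.

**Theorem 6.1 (work and width of the nested adjoint).** *Let $e$ be a program with differentiable primitives whose partial derivatives are also primitives. Let $H$ be the height of its syntax tree, and let $V$ be the largest product of the extents of nested $\boxplus$ and $\sum$ loops. For every $d\ge1$, the adjoint derivative of $e$ has an ATL program with*

$$\text{work}\le n_O+(H+3\alpha)\,W(e),\qquad
\text{width}\le 2V^{1/d}\big(n_I+L(e)S(e)\big),\qquad
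\text{depth}\le d+\alpha H.$$

*Its number of syntax nodes is bounded independently of the array sizes.*

*Proof.* Take $b=\max(2,\lceil V^{1/d}\rceil)$, so that $b\le2V^{1/d}$. The program is $\mathcal A(e;dy)$, where the output cotangent $dy$ has the true mask.

*Correctness.* We need $\langle\mathcal A(e;z),\xi\rangle=\langle z,De(\xi)\rangle$ for every tangent $\xi$ of the variables in scope. This follows by structural induction. The first nine rules transpose linear operations. The last two are the transposed chain rule.

*Work.* Put $\kappa_H=H+3\alpha$. We prove by induction on height that
$$\Phi(\mathcal A(e;z))\le\#z+\kappa_HW(e)$$
for every assignment to the enclosing indices under which $e$ is evaluated.

Variables and constants are immediate. The rules for pairs and generation divide the mask of $z$ among their recursive calls. Projection and access preserve its count. A false bracket makes $\Phi$ zero, and a true bracket changes nothing. Additivity settles all these cases.

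For a guarded sum with $t$ active terms, additivity bounds $\Phi$ by $t\cdot\#z$ plus $\kappa_{H-1}$ times the work of those terms. Since $z$ is a scalar, $t\cdot\#z\le\#z+\max(t-1,0)$. The original additions pay for the second summand.

For a primitive of arity $r\le\alpha$,
$$\Phi\le\sum_kW(e_k)+2r+\sum_k\big(1+\kappa_{H-1}W(e_k)\big)\le\kappa_H\Big(1+\sum_kW(e_k)\Big).$$

For a let, the masks of $\pi_0w$ and $\pi_1w$ together form the mask of $\mathcal A(e_1;z)$. Therefore
$$\Phi\le W(e_0)+\Phi(\mathcal A(e_1;z))+\kappa_{H-1}W(e_0)\le\#z+\kappa_H\big(W(e_0)+W(e_1)\big).$$

*Width.* Each let binds a scalar, a value bound in $e$, a cotangent tuple, or an array of at most $b$ such tuples. A tuple has size at most $n_I+L(e)S(e)$.

*Depth.* A loop of extent $m$ adds at most $1+\log_bm$ levels, and any other rule adds at most $\alpha$. A copied subexpression has depth at most its height. Induction gives depth at most $\log_bV+\alpha H\le d+\alpha H$.

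Finally, each loop is split into at most $d$ loops, so the number of syntax nodes is bounded independently of the sizes. ∎

Nested bindings can therefore be differentiated without `+=` and without lifting. The work constant depends on $H$, whereas [3] obtains $4$. As in [3], index arithmetic and the writing of zeros are not charged.

### 6.2 The Optimal Width of Two Gradients

Our first loss is $\ell_\varphi$ from §1, where $N\ge n$ and $\varphi:\mathbb R\to\mathbb R$ is analytic and not affine.

The second generates its matrix from a small input. Fix $c\ge1$ and let $u_0,\dots,u_c,x\in\mathbb R^n$. The rows are the $N=n^c$ tuples $i=(i_1,\dots,i_c)$. Define

$$s_{ij}=u_0[j]\cdot u_1[i_1]\cdots u_c[i_c]+x[j],\qquad
\ell_c=\sum_{i_1,\dots,i_c<n}\log\sum_{j<n}\exp(s_{ij}).$$

Both losses have no lets and work $\Theta(Nn)$.

A *gradient program* is an ATL program whose output includes the $n$ values $y_j=\partial\ell/\partial x_j$, in any fixed layout. It need only be correct on some nonempty open ball $U$ of inputs. It is *admissible* if the following holds on $U$.

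- For $\ell_\varphi$: every executed primitive is differentiable at its arguments.
- For $\ell_c$: every gate is an analytic function of the inputs. It is either the exponential of its operand, the logarithm of its operand, or algebraic over the field generated over $\mathbb C$ by its operands.

The second condition allows, for example, division, roots, and maxima away from ties.

**Theorem 6.2 (optimal width).** *Let $\ell$ be either loss, and let $d\ge1$ and $\rho\ge1$.*

*(a) If $\rho\le n$, there is an admissible gradient program with $d$ lets, depth $d$, work $O(\rho Nn)$ and width at most $4N^{1/d}(n/\rho)^{1-1/d}$. The implied constant depends only on $d$ and $c$.*

*(b) If $\rho\le n/(12\alpha)$, every admissible gradient program with $L$ lets, depth at most $d$ and work at most $\rho Nn$ has width*
$$S\ \ge\ \frac{1}{2L+2}\,N^{1/d}\Big(\frac{n}{12\alpha\rho}\Big)^{1-1/d}.$$

The proof for $\ell_c$ uses the following case of Ax's theorem [2, Theorem 3].

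> Let $a_1,\dots,a_r$ be analytic functions on a ball that are linearly independent over $\mathbb Q$ modulo constants. Let $\mu$ be the generic rank of their Jacobian. Then $\mathbb C(a_1,\dots,a_r,e^{a_1},\dots,e^{a_r})$ has transcendence degree at least $r+\mu$ over $\mathbb C$.

*Proof of (a).* Both gradients have the form $y_j=\sum_ik(i,j)\,r(i)$, where $k$ and $r$ are let-free expressions of work $O(1)$ and $O(n)$ respectively. For $\ell_\varphi$, see §2.1. For $\ell_c$, take $k=\exp(s_{ij})$ and $r=1/\sum_l\exp(s_{il})$, and number the rows in base $n$. The digits of a row number are recovered by a guarded sum with one active term, at no extra cost.

Put $B=\lceil n/\rho\rceil$ and $b=\lceil(N/B)^{1/d}\rceil$. Write a column as $j=JB+j'$ with $j'<B$. Write a row $i$ in mixed radix, with digits $g_1,\dots,g_{d-1}<b$ and $g_d<bB$. These digits cover all rows, since $N\le b^dB\le2^dN$. Define

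$$\begin{aligned}
Y_d&=\mathbf{let}\ t=\boxplus_{g_d<bB}[i<N]\cdot r(i)\ \mathbf{in}\ \boxplus_{j'<B}\sum_{g_d<bB}[i<N\wedge j<n]\cdot\big(k(i,j)\cdot t[g_d]\big),\\
Y_m&=\mathbf{let}\ P=\boxplus_{g_m<b}Y_{m+1}\ \mathbf{in}\ \boxplus_{j'<B}\sum_{g_m<b}P[g_m][j']\qquad(1\le m<d).
\end{aligned}$$

The program is $\boxplus_{J<\lceil n/B\rceil}Y_1$. For each of the at most $\lceil\rho\rceil$ values of $J$, it evaluates every $r(i)$ once and performs $O(NB)$ further operations. Its width is $bB\le2N^{1/d}B^{1-1/d}$, and $B\le2n/\rho$. ∎

*Proof of (b).* Put $B=n/(12\alpha\rho)$. Then $1\le B\le N$ and $n\ge24$. Apply §5 with the targets $y_j$. They are gates, because none agrees on $U$ with a constant or an input coordinate. We will prove that

$$F\le N/2\quad\Longrightarrow\quad W\ge\frac{Nn^2}{11\alpha B}.\tag{3}$$

The bound in (3) equals $\frac{12}{11}\rho Nn$, which exceeds the allowed work. Hence $F>N/2$. If $S\ge B$, this says $S^d>NB^{d-1}/(2L+2)$. If $S<B$, it says $S>N/(2L+2)$. Since $B\le N$, either inequality implies the theorem. It remains to prove (3) for each loss.

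**The loss $\ell_\varphi$.** Write $t_i=(Kx)_i$. By analyticity, $U$ contains a point at which every $x_l$ and every $\varphi''(t_i)$ is nonzero. Fix a column $l$, and consider the $(n-1)\times N$ matrix

$$J_{ji}=\frac{\partial y_j}{\partial K_{il}}=K_{ij}\,\varphi''(t_i)\,x_l\qquad(j\ne l).$$

Starting from the chosen point, vary the entries $K_{ij}$ with $j\ne l$. Keep $x$ fixed, and adjust $K_{il}$ to keep each $t_i$ fixed. Then $J$ ranges over an open subset of $\mathbb R^{(n-1)N}$.

Let $w_l$ be the number of wires leaving the inputs in column $l$ of $K$. At each point of $U$, let $\delta h\in\mathbb R^N$ be the gradient of gate $h$ with respect to that column. The chain rule gives (1), with $\omega_h$ supported on those $i$ for which $K_{il}$ is an operand of $h$.

By (2), $J=\Lambda C$, where row $g$ of $C$ is $\sum_h\beta_{gh}\omega_h$. The $n-1$ rows of $\Lambda$ have at most $(n-1)F$ positions that can be nonzero. The matrix $C$ has at most $Bw_l$ such positions, since each wire enters one task and that task has at most $B$ exports.

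These positions do not depend on the point. So the values of $J$ lie in the image of one polynomial map in at most $(n-1)F+Bw_l$ variables. That image contains an open set, so
$$(n-1)F+Bw_l\ge(n-1)N.$$
Summing over $l$ and using $\sum_lw_l\le\alpha W$ gives
$$W\ge\frac{n(n-1)(N-F)}{\alpha B},$$
which implies (3).

**The loss $\ell_c$.** Now the entries $e^{s_{ij}}$ cannot be varied independently, because there are only $O(n)$ inputs. Instead we differentiate formally, holding the inputs fixed and letting the exponentials vary.

*Step 1: the derivation.* Let $E_0$ be the field of rational functions of the inputs over $\mathbb C$. Let $E$ be generated over $E_0$ by the gates and the functions $e^{s_{ij}}$. Let $\delta:E\to\Omega=\Omega_{E/E_0}$ be the universal derivation over $E_0$. In characteristic zero, $\dim_E\Omega=\operatorname{trdeg}(E/E_0)$.

Whenever $a,e^a\in E$, put
$$\theta(a)=\delta(e^a)/e^a-\delta a.$$
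This is additive in $a$ and vanishes on constants. Equation (1) holds with the following choices.

- For an algebraic gate, take $\omega_h=0$ and differentiate its minimal polynomial.
- For $h=e^a$, we have $\delta h=h\,\theta(a)+h\,\delta a$. Take $\omega_h=h\,\theta(a)$.
- For $h=\log a$, we have $\delta h=-\theta(h)+\delta a/a$. Take $\omega_h=-\theta(h)$.

*Step 2: a basis.* Let $\mathcal E$ consist of the $s_{ij}$, the operands of exp gates and the values of log gates. The $s_{ij}$ have distinct leading monomials, so they are $\mathbb Q$-independent modulo constants. Extend them to a maximal subset $a_1,\dots,a_r$ of $\mathcal E$ with this property. By additivity, every $\theta(a)$ with $a\in\mathcal E$ is a *rational* combination of the $\theta(a_k)$.

We claim that the $\theta(a_k)$ form a basis of $\Omega$. They span, by (1) and the identity $\delta e^{s_{ij}}=e^{s_{ij}}\theta(s_{ij})$.

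For independence, let $E_1=\mathbb C(a_k,e^{a_k}:k\le r)$. Ax's theorem gives $\operatorname{trdeg}(E_1/\mathbb C)\ge r+\mu$. Choose $n_I-\mu$ input coordinates that complete the Jacobian of the $a_k$ to rank $n_I$. These coordinates are algebraically independent over $E_1$. Otherwise the ordinary gradient of one of them would lie in the span of the gradients of the others and of the $a_k$. Thus $\operatorname{trdeg}(E/\mathbb C)\ge r+n_I$, so $\dim_E\Omega\ge r$. This proves the claim.

In particular, the $e^{s_{ij}}$ have linearly independent differentials, so they are algebraically independent.

*Step 3: comparing coefficients.* Put $p_{ij}=e^{s_{ij}}/\sum_le^{s_{il}}$. Then $y_j=\sum_ip_{ij}$, and
$$\delta y_j=\sum_ip_{ij}\Big(\theta(s_{ij})-\sum_lp_{il}\,\theta(s_{il})\Big).$$
For $l\ne j$, the coefficient of the basis vector $\theta(s_{il})$ is $-p_{ij}p_{il}$.

In (2), only exp and log gates $h$ contribute. Absorb the factor $h$ or $-1$ of $\omega_h$ into $\beta_{gh}$. Comparing coefficients gives
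$$-p_{ij}p_{il}=\sum_{(g,h)}\Lambda_{y_jg}\;q_{h,il}\;\beta_{gh},\qquad q_{h,il}\in\mathbb Q.$$

Let $E_\Lambda$ be the field generated over $\mathbb C$ by the entries of $\Lambda$. There are at most $BW$ pairs $(g,h)$. Hence all the products $p_{ij}p_{il}$ with $j\ne l$ lie in one $E_\Lambda$-vector space of dimension at most $BW$.

*Step 4: counting independent products.* By Lemma 5.1, $\operatorname{trdeg}(E_\Lambda/\mathbb C)\le nF\le nN/2$. The field generated by the $p_{ij}$ contains the ratios $e^{s_{ij}}/e^{s_{i0}}$, so its transcendence degree over $\mathbb C$ is at least $N(n-1)$. We can therefore choose at least $N(n/2-1)$ of the $p_{ij}$ that are algebraically independent over $E_\Lambda$.

Suppose $m_i$ of them come from row $i$. Products of two distinct chosen elements from the same row are distinct monomials, so they are linearly independent over $E_\Lambda$. By Step 3 and convexity,
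$$BW\ \ge\ \sum_i\binom{m_i}{2}\ \ge\ \frac N2\Big(\frac n2-1\Big)\Big(\frac n2-2\Big)\ \ge\ \frac{Nn^2}{22}.$$
Since $\alpha\ge2$, this proves (3). ∎

Part (b) holds separately at each size. It therefore allows the program, its constants and its relations to be chosen afresh for each $N$ and $n$. For $\ell_c$, the proof counts only exp and log gates, so the bound holds even if all algebraic operations are free.

### 6.3 What Flattening and Accumulation Are Worth

**Corollary 6.3 (depth hierarchy).** *Fix $c\ge2$. The let-free program $\ell_c$ has $\Theta(n)$ inputs and work $W_0=\Theta(n^{c+1})$. Consider families of admissible gradient programs with boundedly many lets and bounded arity, as $n\to\infty$.*

1. *At depth one, the width is $\Omega(n^c)$ whenever the work is $o(nW_0)$.*
2. *At depth $d$ and work $O(W_0)$, the optimal width is $\Theta(n^{1+(c-1)/d})$.*
3. *No family has both work $W_0\,n^{o(1)}$ and width $n^{1+o(1)}$.*

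*Proof.* Apply Theorem 6.2 with $\rho=n/(12\alpha)$, with $\rho$ constant, and with $\rho=n^{o(1)}$, respectively. For the last item, depth is at most the number of lets and is therefore bounded. ∎

Item 1 applies to the Tensor SSA form of [3], and to any optimization of it that remains flat, admissible and of bounded size. Item 2 shows that no normal form of bounded depth can preserve both work and width among such programs. Since $V=n^{c+1}$ here, it also shows that the exponent $1/d$ in Theorem 6.1 has the right order as $d$ grows. Item 3 gives a precise sense in which the remark of [3] about `+=` is correct.

Finally, we ask how much accumulation is needed to escape the bound.

**Corollary 6.4 (accumulator width).** *Extend ATL with constructs that return at most $A$ scalars, have no external side effects, and have control flow independent of the real inputs. They may use private mutation. Charge their arithmetic but not their private storage. Then Theorem 6.2(b) holds unchanged whenever $A\le n/(12\alpha\rho)$.*

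*Conversely, for $1\le\rho\le n$, in-place sums of vectors of length $\lceil n/\rho\rceil$ give both gradients with work $O(\rho Nn)$ and a single scalar let.*

*Proof.* If $A\le B=n/(12\alpha\rho)$, every activation of a new construct is narrow. The tasks therefore still partition the gates, and wide activations have the same forms as before. Section 5 and the proof of Theorem 6.2(b) apply unchanged.

For the converse, use the notation of part (a), with $B=\lceil n/\rho\rceil$, and take
$$\boxplus_{J<\lceil n/B\rceil}\ \sum_{i<N}\Big(\mathbf{let}\ t=r(i)\ \mathbf{in}\ \boxplus_{j'<B}[j<n]\cdot\big(k(i,j)\cdot t\big)\Big).\qquad ∎$$

Bernstein et al. restrict sums to scalars as a convenience, since vector sums can be expanded into scalar ones. With $\rho=1$, Corollary 6.4 gives a cheap gradient of $\ell_c$ that uses one vector sum and $O(n)$ storage. By Corollary 6.3, every admissible expansion of it with boundedly many lets and bounded arity loses more than an $n^{o(1)}$ factor in work or in memory.
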